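# On the Number of $p$-Efficient Points of an Integer Random Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer random vector has finitely many $p$-efficient points, even if its support is unbounded. We determine how large their number can be in dimension $s$. If suitable conditional tails halve within $m$ steps, there are at most $s!\,(4m+4)^{s-1}$ such points. This covers multivariate Poisson vectors and, for $p\ge 1/2$, rounded log-concave vectors. Geometric variables attain the bound up to a factor $C^s$. For independent, identically distributed Poisson variables the number is at least $c^s\sqrt{s!}$ for every $p$, and at most $C^s\sqrt{s!}$ for almost every $p$. We compute the Hausdorff dimension of the exceptional levels. For independent, identically distributed discrete Pareto variables, whose distribution function is log-concave, the number is at least doubly exponential for every $p$. The Poisson and Pareto lower bounds also hold for the vertices of the convexified constraint.

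## 1 Introduction

Let $\xi$ be a random vector with values in $\mathbb Z^s$, and let $p\in(0,1)$. The problem

$$\min\ c^Tx\quad\text{subject to}\quad \mathbb P(Tx\ge\xi)\ge p,\quad Ax\ge b,\quad x\ge0,$$

depends on $\xi$ only through the set

$$\mathcal Z_p=\{z\in\mathbb R^s:\ \mathbb P(\xi\le z)\ge p\}.$$

The minimal elements of $\mathcal Z_p$ are the $p$-efficient points of Prékopa [11]. Dentcheva, Prékopa and Ruszczyński [3, Theorem 2.3] proved that there are finitely many of them, crediting Vizvári with the nonnegative case. Their disjunctive and convex hull formulations have one term for each such point, and finiteness is the reason why their cone generation method stops. Their proof is by contradiction and gives no estimate. We ask how far it can be made quantitative.

When the support lies in a box, the $p$-efficient points form an antichain in a product of finite chains, and the theorem of de Bruijn, Tengbergen and Kruyswijk [1] bounds their number. For a fixed range of each component this bound is exponential in $s$. Enumeration methods for finite supports are given in [7, 13]. We know of no earlier estimate of the rate of growth for unbounded supports, even for independent Poisson variables.

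The closest counting results concern equations. Krenn and Wagner [9] found the factorial growth of the number of ordered representations of 1 as a sum of powers of $1/b$. Doubly exponential growth is known for the size [2] and the number [8] of representations of 1 by unit fractions. We borrow the idea of a greedy expansion from that subject. In our setting there are no arithmetic identities to exploit, and the components may be dependent.

Section 3 gives a bound of order $s!\,(Cm)^{s-1}$ under a tail halving condition and shows that it is sharp. Section 4 treats independent components with a common log-concave distribution function whose successive tail ratios grow like $z^\beta$. For almost every $p$ the number of points is then $(s!)^{1/(1+\beta)}e^{O(s)}$. The Poisson case is $\beta=1$. In Section 5 we show that spreading the Poisson means over $[1,2]$ raises the number to $(s!)^{1-o(1)}$ for every $p$. Section 6 shows that log-concavity of the distribution function, the property used in [3], allows doubly exponential growth. Section 7 shows that exponentially many points always suffice if $p$ may be lowered by a fixed amount.

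Our lower bounds thus concern exact descriptions of the constraint. We do not claim that one run of the cone generation method visits all these points.

We write $F$ for the distribution function of $\xi$ and $e_i$ for the unit vectors. Vectors are compared and rounded componentwise. The letters $c$ and $C$ now denote positive constants, which may change from line to line. They may depend on $p$ and on the common marginal distribution, if there is one, but never on $s$.

## 2 $p$-Efficient Points and Vertices

By [3, Section 2], the $p$-efficient points are integer, and $\mathcal Z_p$ is the union of the cones $v+\mathbb R^s_+$ over these points $v$. Hence $\operatorname{co}\mathcal Z_p$ is a polyhedron whose vertices are $p$-efficient.

**Definition 2.1.** *We denote by $N_s(p)$ the number of $p$-efficient points, and by $V_s(p)\le N_s(p)$ the number of vertices of $\operatorname{co}\mathcal Z_p$.*

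No vertex can be omitted from the convex hull formulation of [3] without changing the polyhedron. The two numbers also restrict other formulations.

**Remark 2.2.** *A formulation of $\mathcal Z_p$ by convex constraints, continuous auxiliary variables and $r$ binary variables has $r\ge\log_2N_s(p)$. A polyhedron that projects onto $\operatorname{co}\mathcal Z_p$ needs at least $\log_2V_s(p)$ inequalities.*

*Proof.* Let $v\ne v'$ be $p$-efficient. For small $\varepsilon>0$ the point $\lfloor v+\varepsilon(v'-v)\rfloor$ lies below $v$ and differs from it. Hence no convex subset of $\mathcal Z_p$ contains both $v$ and $v'$. A formulation with $r$ binary variables covers $\mathcal Z_p$ by $2^r$ convex subsets, which gives the first claim. For the second we count faces, as in [6]: the preimages of the vertices are distinct faces, and $r$ inequalities define at most $2^r$ nonempty faces. □

For the rest of this section let the components be independent and unbounded above. Assume that each marginal distribution function $F_i$ is log-concave on $\mathbb Z$. Put

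$$L=-\ln p,\qquad w_i(t)=-\ln F_i(t),\qquad g(z)=L-\sum_{i=1}^s w_i(z_i).$$

We call $w_i(z_i)$ a *weight* and $g(z)$ the *slack*. For integers $t$ with $F_i(t)>0$ let

$$\delta_i(t)=w_i(t-1)-w_i(t),\qquad \gamma_i(t)=\min\Big\{1,\ \frac{\delta_i(t)-\delta_i(t+1)}2\Big\}.$$

The function $\delta_i$ is positive and nonincreasing, and it may take the value $+\infty$. An integer point $z$ is $p$-efficient exactly when

$$0\le g(z)<\min_i\delta_i(z_i).\tag{2.1}$$

We shall produce vertices by the following form of reduced cost fixing (see [10]).

**Lemma 2.3.** *For each integer $y\in\mathcal Z_p$ there is a vertex $v$ of $\operatorname{co}\mathcal Z_p$ such that $v_i=y_i$ whenever $\gamma_i(y_i)>g(y)$.*

*Proof.* Put $u_i=\delta_i(y_i+1)+\gamma_i(y_i)>0$ and $\phi_i(t)=u_it+w_i(t)$. Then $\phi_i(y_i\pm1)\ge\phi_i(y_i)+\gamma_i(y_i)$. By convexity the same bound holds at every integer $t\ne y_i$. Let $v$ be a vertex minimizing $u^Tz$. We have

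$$0\ge u^T(v-y)=\sum_i\big(\phi_i(v_i)-\phi_i(y_i)\big)+g(v)-g(y)\ge\sum_{i:\,v_i\ne y_i}\gamma_i(y_i)-g(y),$$

and the claim follows. □

## 3 A Sharp Bound for Light Tails

In this section the components may be dependent.

**Assumption 3.1.** *There is an integer $m\ge1$ with the following property. Let $K=\{\xi_k\le z_k,\ k\in I\}$, where $I\subset\{1,\dots,s\}$ may be empty and the $z_k$ are integers. If $i\notin I$, $t\in\mathbb Z$ and $\mathbb P(\xi_i\le t,\ K)\ge p$, then*

$$\mathbb P(\xi_i>t+m,\ K)\le\tfrac12\,\mathbb P(\xi_i>t,\ K).$$

**Theorem 3.2.** *Under Assumption 3.1, $N_s(p)\le s!\,(4m+4)^{s-1}$.*

*Proof.* We encode a $p$-efficient point $z$ by an ordering $i_1,\dots,i_s$ of the indices and a list of small integers.

Let $K_0$ be the sure event. At step $j$ choose an unused index $i_j$ that maximizes $\mathbb P(\xi_i>z_i,\ K_{j-1})$. Put

$$G_j(t)=\mathbb P(\xi_{i_j}>t,\ K_{j-1}),\qquad x_j=G_j(z_{i_j}),\qquad K_j=K_{j-1}\cap\{\xi_{i_j}\le z_{i_j}\},$$

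and let $g_j=\mathbb P(K_j)-p$. Then $x_1\ge x_2\ge\dots\ge x_s$ and $g_j=g_{j-1}-x_j\ge0$.

Define $b_1=g_0$ and $b_{j+1}=\min\{g_j,x_j\}$, so that $b_{j+1}\le x_j\le b_j$. Let $t_j$ be the least integer with $G_j(t_j)\le b_j$. It exists, because $z_{i_j}$ satisfies this inequality and $G_j(-\infty)=g_{j-1}+p>b_j$. Put $d_j=z_{i_j}-t_j\ge0$. The number $t_j$ depends only on the ordering and on $z_{i_1},\dots,z_{i_{j-1}}$. Hence the ordering and $d_1,\dots,d_s$ determine $z$.

Set $q_j=\lfloor(d_j-1)/m\rfloor$ if $d_j\ge1$, and $q_j=0$ otherwise. Since $G_j(t_j)\le g_{j-1}$, Assumption 3.1 applies to all $t\ge t_j$. Therefore

$$x_j\le2^{-q_j}b_j\ \text{ for all }j,\qquad G_j(z_{i_j}-1)\le2^{-q_j}b_j\ \text{ if }d_j\ge1.\tag{3.1}$$

We claim that $d_s=0$ and $\sum_jq_j\le s-1$. This is clear if all $d_j$ vanish. Otherwise let $J$ be the last index with $d_J\ge1$. Minimality of $z$, the union bound and the choice of $i_J$ give

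$$p>F(z-e_{i_J})\ge\mathbb P(K_{J-1})-(s-J+1)\,G_J(z_{i_J}-1).$$

Together with (3.1) this yields

$$0\le g_{J-1}<(s-J+1)\,2^{-q_J}b_J.\tag{3.2}$$

In particular $b_J>0$. The ratios $R_j=g_{j-1}/b_j\ge1$ are thus defined for $j\le J$, and (3.2) excludes $J=s$. For $j<J$ we have $x_j>0$ and

$$R_{j+1}=\max\Big\{1,\frac{g_j}{x_j}\Big\}\ge\frac{x_j+g_j}{2x_j}=\frac{g_{j-1}}{2x_j}\ge2^{q_j-1}R_j.$$

As $R_1=1$, inequality (3.2) implies

$$2^{q_1+\dots+q_J-(J-1)}\le2^{q_J}R_J<s-J+1\le2^{s-J}.$$

This proves the claim.

There are $s!$ orderings and at most $\binom{2s-2}{s-1}\le4^{s-1}$ vectors $(q_1,\dots,q_{s-1})$. Each $q_j$ leaves at most $m+1$ values for $d_j$. □

Two standard models satisfy the assumption.

**Proposition 3.3.** *Assumption 3.1 holds in the following cases.*

*(i) $\xi=B\zeta$, where $B$ is a 0–1 matrix, $\zeta$ has independent Poisson components, and $\mathbb E\xi_i\le\mu$ for all $i$, with $\mu>0$. Here $m=\lceil2\mu\rceil$ and $p$ is arbitrary.*

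*(ii) $\xi=\lceil\eta\rceil$, where $\eta$ has a log-concave density and its components have standard deviations at most $\sigma$. Here $m=\lceil5\sigma\rceil$ and $p\ge1/2$.*

*Proof.* (i) The Poisson distribution satisfies $\mathbb E[\zeta_lh(\zeta)]=\mathbb E\zeta_l\cdot\mathbb Eh(\zeta+e_l)$. Take for $h$ the indicator of $\{\xi_i=k\}\cap K$, and sum over the $l$ with $B_{il}=1$. Since $K$ is preserved when $\zeta$ decreases,

$$k\,\mathbb P(\xi_i=k,\ K)\le\mu\,\mathbb P(\xi_i=k-1,\ K).$$

The hypothesis of Assumption 3.1 forces $t\ge0$, so $\mu/k\le1/2$ for $k>t+m$. Divide by $k$ and sum over these $k$.

(ii) The event $K$ is a convex condition on $\eta$. By Prékopa's theorem on marginals (see [12]), the conditional density of $\eta_i$ and the function $S(t)=\mathbb P(\eta_i>t\mid K)$ are log-concave. As $\mathbb P(K)\ge1/2$, the conditional standard deviation $\sigma'$ is at most $\sqrt2\sigma$. The conditional median $t_0$ lies within $\sigma'$ of the conditional mean, and $m\ge3\sigma'$. Chebyshev's inequality gives $S(t_0+m)\le1/4=S(t_0)/2$. The hypothesis of Assumption 3.1 forces $t\ge t_0$, and log-concavity then gives $S(t+m)\le S(t)/2$. □

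Neither the factorial nor the power of $m$ in Theorem 3.2 can be reduced.

**Proposition 3.4.** *Let $m\ge3$ and $p\ge1/2$. Let the components be independent, with $\mathbb P(\xi_i\ge t)=2^{-t/m}$ for $t\in\mathbb Z_+$. Then Assumption 3.1 holds with this $m$, and $N_s(p)\ge s!\,\lfloor m/3\rfloor^{s-1}$.*

*Proof.* The first assertion is immediate. For $0<g\le\ln2$ we have

$$\frac{1-e^{-3g/4}}{1-e^{-g/2}}\ge1+\tfrac12e^{-3g/4}>2^{1/3}.$$

Hence the common weight function $w$ satisfies $g/2<w(t)\le3g/4$ for at least $\lfloor m/3\rfloor$ integers $t$.

Start with $g=L$. For $j=1,\dots,s-1$ choose such an integer as $z_j$, and replace $g$ by $g-w(z_j)$. Finally let $z_s$ be the least integer with $w(z_s)\le g$. Each of the first $s-1$ weights exceeds the remainder it leaves, so $z_1<\dots<z_s$. Since $0\le g(z)<\delta(z_s)=\min_i\delta(z_i)$, all $s!$ permutations of $z$ satisfy (2.1). □

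## 4 Identically Distributed Components

Poisson tails are lighter than geometric tails, and this changes the power of the factorial. Throughout this section we assume the following.

**Assumption 4.1.** *The components are independent and identically distributed, with support $\mathbb Z_+$ and a log-concave distribution function. The tail $H(t)=\mathbb P(\xi_1>t)$ satisfies*

$$H(t-1)/H(t)\sim a\,t^\beta\qquad(t\to\infty),$$

*where either $\beta>0$ and $a>0$, or $\beta=0$ and $a>1$.*

Geometric and negative binomial distributions have $\beta=0$, and Poisson distributions have $\beta=1$. Probabilities proportional to $\lambda^t/(t!)^\beta$ realize every $\beta>0$.

We drop the index $i$ from $w_i$ and $\gamma_i$. Since $w(t)\sim H(t)$, there is $\theta<1$ such that, for all $t\ge1$,

$$H(t)\le\theta H(t-1),\qquad w(t)\le\theta w(t-1),\qquad w(t-1)\le Ct^\beta w(t).\tag{4.1}$$

Moreover, $2\gamma(t)/w(t)$ tends to $a-2+1/a>0$ if $\beta=0$, and to infinity otherwise. Thus $\gamma(t)\ge c\,w(t)$ for all $t\ge t_1$, for some $t_1$.

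**Lemma 4.2.** *Let $y\in\mathcal Z_p$ be an integer point with largest coordinate $Z$. Suppose that no value occurs in $y$ more than $M$ times, and that $g(y)\le Mw(Z)$. Then*

$$V_s(p)\ge s!\;M^{-s}\,s^{-CM\ln(2M)}.$$

*In particular, if $M\le Cs^{1-\kappa}$ for a fixed $\kappa\in(0,1]$, then $V_s(p)\ge c^ss^{\kappa s}$.*

*Proof.* If $t_1\le t\le Z-C\ln(2M)$ and $C$ is large, then

$$\gamma(t)\ge c\,\theta^{t-Z}w(Z)>Mw(Z).$$

Lemma 2.3 therefore gives a vertex $v$ that differs from $y$ in at most $r=CM\ln(2M)$ places. The product of the factorials of the multiplicities in $y$ is at most $M^s$. Changing one coordinate multiplies this product by at most $s$. Hence $v$ has at least $s!/(M^ss^r)$ distinct permutations, and by symmetry all are vertices. The last assertion follows from $s!\ge(s/e)^s$ and $r\ln s=O(s)$. □

**Theorem 4.3.** *Under Assumption 4.1 the following statements hold.*

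*(i) For every $p$ and all $s$,*
$$c^ss^{s/(1+\beta)}\le V_s(p)\le N_s(p)\le C^ss^s.$$

*(ii) For Lebesgue almost every $p$ and all $s$, every coordinate of every $p$-efficient point is at most $Cs^{1/(1+\beta)}$. Consequently, $N_s(p)\le C^ss^{s/(1+\beta)}$.*

*Proof.* (i) The upper bound follows from (4.1) and Theorem 3.2.

For the lower bound we expand $L$ greedily in the weights, always leaving room for $k$ copies of the next weight. Let $k=\lceil2(1-\theta)^{-1}s^{\beta/(1+\beta)}\rceil$ and $g_0=L$. For $t\ge0$ define

$$n_t=\max\Big\{0,\Big\lfloor\frac{g_t-kw(t+1)}{w(t)}\Big\rfloor\Big\},\qquad g_{t+1}=g_t-n_tw(t).$$

Induction gives

$$\min\{L,kw(t)\}\le g_t<kw(t)+w(t-1),\qquad t\ge1.\tag{4.2}$$

For $t\ge C\ln(2k)$ we have $kw(t)\le L$, and hence

$$n_t\ge k(1-\theta)-1\ge k(1-\theta)/2.$$

List $n_0$ zeros, then $n_1$ ones, and so on, and let $y$ consist of the first $s$ entries. Its largest coordinate satisfies

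$$Z\le C\ln(2k)+Cs/k\le Cs^{1/(1+\beta)}.$$

By (4.1) and (4.2), there is $M\le Cs^{\beta/(1+\beta)}$ such that $n_t\le g_t/w(t)\le M$ for $0\le t\le Z$. Also $0<g_{Z+1}\le g(y)\le g_Z\le Mw(Z)$. Lemma 4.2 applies with $\kappa=1/(1+\beta)$.

(ii) A point $z\in\mathbb Z_+^s$ is $p$-efficient exactly when

$$\max_iF(z-e_i)<p\le F(z).\tag{4.3}$$

If its largest coordinate is $Z$, this interval has length at most $\mathbb P(\xi_1=Z)\le H(Z-1)$. Permuting $z$ does not change the interval. Thus the levels $p$ admitting a $p$-efficient point with largest coordinate $Z$ have measure at most

$$\binom{s+Z}{Z}H(Z-1).\tag{4.4}$$

If $\beta>0$, then $H(Z-1)\le C^ZZ^{-\beta Z}$, so (4.4) is at most $\big(C(1+s/Z)Z^{-\beta}\big)^Z$. If $\beta=0$, it is at most $\big(e(1+Z/s)\big)^s\theta^{Z-1}$. In both cases it is at most $\theta^{Z/2}$ when $Z\ge C_1s^{1/(1+\beta)}$, for a large constant $C_1$.

These bounds are summable over all such pairs $(s,Z)$. By the Borel–Cantelli lemma, almost every $p$ is covered for only finitely many pairs. Enlarging the constant accounts for these. □

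For $\beta>0$, part (ii) fails for some $p$. The next theorem measures the exceptions.

**Theorem 4.4.** *Let Assumption 4.1 hold with $\beta>0$, and let $1/(1+\beta)\le\kappa\le1$. The set*

$$E_\kappa=\Big\{p\in(0,1):\ \limsup_{s\to\infty}\frac{\ln N_s(p)}{s\ln s}\ge\kappa\Big\}$$

*is nonempty and has Hausdorff dimension $(1-\kappa)/(\beta\kappa)$. The same holds with $V_s$ in place of $N_s$.*

*Proof.* It suffices to prove the upper bound for $N_s$ and the lower bound for $V_s$.

Let $p\in E_\kappa$ and $0<\kappa'<\kappa$. For infinitely many $s$, some $p$-efficient point has largest coordinate $Z\ge s^{\kappa'}$. For a given $Z$, the dimensions $s\le Z^{1/\kappa'}$ contribute at most

$$Z^{1/\kappa'}\big(e(1+Z^{1/\kappa'-1})\big)^Z=Z^{(1/\kappa'-1+o(1))Z}$$

intervals (4.3). Each has length at most $Z^{-(\beta-o(1))Z}$. Every point of $E_\kappa$ is covered for infinitely many $Z$. The $h$th powers of all these lengths are summable if $h>(1/\kappa'-1)/\beta$. Letting $\kappa'\to\kappa$ gives the upper bound.

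For $\kappa=1/(1+\beta)$ the lower bound follows from Theorem 4.3(i). Otherwise put $d=1/\kappa-1<\beta$ and $k_t=\lceil t^d\rceil$. Choose $t_0\ge1$ such that

$$\sum_{j>t}2k_jw(j)\le w(t)/2\qquad\text{for all }t\ge t_0.\tag{4.5}$$

This is possible because $k_{t+1}w(t+1)/w(t)\to0$. Consider all numbers

$$L=\sum_{t\ge t_0}n_tw(t),\qquad n_t\in\{k_t,\dots,2k_t\}.\tag{4.6}$$

For $p=e^{-L}$, list each $t\ge t_0$ exactly $n_t$ times, and let $y$ consist of the first $s$ entries. Its largest coordinate is $Z\le Cs^\kappa$. By (4.5), Lemma 4.2 applies with $M=2k_Z+1\le Cs^{1-\kappa}$. Hence $V_s(p)\ge c^ss^{\kappa s}$.

Now choose the digits $n_t$ independently and uniformly. By (4.5), sequences that differ at an index not exceeding $t$ give numbers at least $w(t)/2$ apart. Therefore an interval of length $\ell\in[w(t+1)/2,\ w(t)/2)$ has probability at most

$$\prod_{j=t_0}^t(k_j+1)^{-1}=t^{-(d+o(1))t}=\ell^{\,d/\beta+o(1)}.$$

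Here we used $\ln w(t)\sim-\beta t\ln t$. By the mass distribution principle [4, Chapter 4], the numbers (4.6) form a set of dimension at least $d/\beta$. The map $L\mapsto e^{-L}$ preserves dimension. □

## 5 Poisson Components with Different Means

The proof of Theorem 4.3(ii) used the symmetry of $F$. Without it, Poisson variables can reach the exponent of Theorem 3.2 at every level $p$.

**Theorem 5.1.** *Let $\xi_1,\dots,\xi_s$ be independent Poisson variables with means $\lambda_i=2^{i/s}$. For every $p$ and all $s\ge2$,*

$$\Big(\frac{c\,s}{\ln^3s}\Big)^s\le V_s(p)\le N_s(p)\le20^{s-1}s!.$$

*Proof.* The upper bound follows from Theorem 3.2 and Proposition 3.3(i). For the lower bound we may assume that $s$ is large. For $j\ge1$ we have $e^{-2}\lambda_i^j/j!\le\mathbb P(\xi_i\ge j)\le\lambda_i^j/j!$ and $F_i(j-1)\ge e^{-2}$. Hence

$$e^{-2}\lambda_i^j/j!\le w_i(j-1)\le e^2\lambda_i^j/j!.\tag{5.1}$$

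Call an index *reserved* if it is divisible by $\lceil\ln s\rceil$. The reserved coordinates will be used to make the slack small.

*Step 1.* We show that there is $c_0>0$ with the following property. For each $g\in[\exp(-s/\ln^2s),L]$, at least $c_0s/\ln^2s$ reserved indices $i$ have a weight $w_i(t)$ in $[c_0g,g/2]$.

Put $\tau=\ln(2e^2/g)$. If $\tau$ is below a fixed constant, then by (5.1) a fixed large $t$ works for every $i$. Otherwise the least integer $J$ with $J!\ge e^\tau$ is large, and $J\le2s/\ln^2s$. Define $x_j=(\ln j!-\tau)/j$. Then

$$0\le x_J\le\frac{\ln J}J,\qquad x_{j+1}-x_j=\frac{\ln(j+1)-x_j}{j+1}.$$

For $J<j\le J+J/(2\ln J)$, induction gives $x_j<0.6$ and $1/j<x_j-x_{j-1}\le(\ln J)/J$. The corresponding intervals $[x_j-1/j,\ x_j]$ are therefore disjoint and lie in $(0,0.6)$. Each has length at least $1/(2J)$.

The reserved values $\ln\lambda_i$ have spacing $\lceil\ln s\rceil(\ln2)/s=o(1/J)$. So each interval contains at least $cs/(J\ln s)$ of them, and their union contains at least $cs/\ln^2s$. If $\ln\lambda_i$ lies in the $j$th interval, then $e^{-\tau-1}\le\lambda_i^j/j!\le e^{-\tau}$. The property now follows from (5.1).

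*Step 2.* Let $Z=\lfloor c_1s/\ln^3s\rfloor$, with $c_1$ to be chosen. Give the unreserved coordinates arbitrary integer values $y_i\in[\ln s,Z]$. By (5.1), their total weight tends to zero uniformly, so they leave a remainder $g\in[L/2,L]$.

Repeatedly take an unused reserved index supplied by Step 1, and subtract its weight from $g$. Stop after $\lfloor c_0s/\ln^2s\rfloor$ steps, or earlier if $g<\exp(-s/\ln^2s)$. The remainder is then positive and at most $\exp(-c_2s/\ln^2s)$, where $c_2>0$ does not depend on $c_1$. Make the remaining reserved coordinates so large that the resulting point $y$ belongs to $\mathcal Z_p$.

For unreserved $i$, (5.1) gives $\gamma_i(y_i)\ge w_i(y_i)\ge e^{-2}/(Z+1)!$. This exceeds $g(y)$ if $c_1$ is small. By Lemma 2.3, some vertex agrees with $y$ in all unreserved coordinates. Consequently,

$$V_s(p)\ge(Z-\ln s)^{s-s/\ln s}\ge e^{-s}(Z-\ln s)^s.\qquad\square$$

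## 6 Power Tails

Proposition 3.3(ii) requires a log-concave density. A log-concave distribution function is not enough, even if the components are independent and have any prescribed number of finite moments.

**Theorem 6.1.** *Let $\alpha>0$, and let the components be independent, with $F_i(t)=1-t^{-\alpha}$ for integers $t\ge1$.*

*(i) For every $p$ and all sufficiently large $s$, $\ \ln V_s(p)\ge c\,(1+1/\alpha)^s$.*

*(ii) For almost every $p$, both $s^{-1}\ln\ln V_s(p)$ and $s^{-1}\ln\ln N_s(p)$ tend to $\ln(1+1/\alpha)$.*

*Proof.* The function $w(t)=-\ln(1-t^{-\alpha})=\sum_{k\ge1}t^{-k\alpha}/k$ is decreasing and convex for real $t>1$. On $[2,\infty)$ the functions $w$, $-w'$ and $w''$ are within constant factors of $t^{-\alpha}$, $t^{-\alpha-1}$ and $t^{-\alpha-2}$, respectively.

(i) Put $g_0=L$. Let $a_j$ be the least integer with $w(a_j)<g_{j-1}$, and let $g_j=g_{j-1}-w(a_j)>0$. Then $g_j\to0$, since otherwise the weights $w(a_j)$ would stay away from zero. For large $j$,

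$$g_j\le w(a_j-1)-w(a_j)\le Cw(a_j)^{1+1/\alpha}\le Cg_{j-1}^{1+1/\alpha}.$$

It follows that $\ln(1/g_j)\ge c(1+1/\alpha)^j$ for large $j$.

Minimize $z_1,\dots,z_{s-2}$ in turn over $\operatorname{co}\mathcal Z_p$. All weights are positive and tend to zero, so the minima are $a_1,\dots,a_{s-2}$. With $g=g_{s-2}$, the resulting face is a copy of

$$P=\operatorname{co}\{(x,y)\in\mathbb Z^2:\ x,y\ge2,\ w(x)+w(y)\le g\}+\mathbb R_+^2.$$

Put $X=g^{-1/\alpha}$, and define the convex function $\psi$ by $w(x)+w(\psi(x))=g$. The interval on which $g/3\le w(x)\le2g/3$ has length at least $cX$. On this interval both $x$ and $\psi(x)$ are of order $X$, and

$$\psi''(x)\ge\frac{w''(x)}{|w'(\psi(x))|}\ge\frac cX.$$

The lower boundary $\ell$ of $P$ satisfies $\psi(x)\le\ell(x)\le\psi(x)+1$ at integers $x$. Suppose that $\ell$ is affine on a subinterval $[x-d,x+d]$, with $x$ and $d$ integer. Then

$$cd^2/X\le\psi(x-d)+\psi(x+d)-2\psi(x)\le2,$$

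so $d\le C\sqrt X$. Thus $P$ has at least $c\sqrt X$ vertices, which proves (i).

(ii) Fix $\varepsilon>0$, and choose $D\ge1$ with $\sum_{t\ge2}(Dt^{1+\varepsilon})^{-1}\le1/2$. The products $\prod_i(Dz_i^{1+\varepsilon})^{-1}$ are summable over all finite sequences of integers $z_i\ge2$. By the Borel–Cantelli lemma, for almost every $L$ there is $c>0$ such that every such sequence satisfies

$$\Big|L-\sum_{i\le k}w(z_i)\Big|\ge c\prod_{i\le k}\big(Dz_i^{1+\varepsilon}\big)^{-1}.\tag{6.1}$$

Let $z$ be $p$-efficient, with $z_1\le\dots\le z_s$, and put $S_k=\sum_{i\le k}\ln z_i$. If $k<s$ and $z_{k+1}\ge3$, minimality gives

$$0<L-\sum_{i\le k}w(z_i)<s\,w(z_{k+1}-1)\le Cs\,z_{k+1}^{-\alpha}.$$

Combining this with (6.1), we obtain

$$S_{k+1}\le\rho S_k+Cs,\qquad\rho=1+\frac{1+\varepsilon}\alpha.$$

The last inequality also holds when $z_{k+1}=2$. Hence $S_s\le Cs\rho^s$, and $\ln N_s(p)\le Cs^2\rho^s$. Let $\varepsilon\to0$ along a sequence and use (i). □

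By Remark 2.2, every exact mixed-binary convex formulation of this constraint needs exponentially many binary variables. Every linear formulation of its convex hull needs exponentially many inequalities, whatever auxiliary variables are used.

## 7 Approximate Descriptions

The superexponential growth found above disappears if a fixed loss of reliability is accepted. The following bound is in the spirit of Gnewuch's bracketing estimate for the uniform distribution on a cube [5].

**Proposition 7.1.** *For every integer random vector and every $\varepsilon\in(0,p)$, the set $\mathcal Z_p$ is covered by at most $\big(e(2+1/\varepsilon)\big)^s$ cones $v+\mathbb R_+^s$ with $v\in\mathcal Z_{p-\varepsilon}$.*

*Proof.* Let $l_i$ be the least integer with $F_i(l_i)\ge p$, and let $z$ be $p$-efficient, so that $z\ge l$. Having chosen $v_1,\dots,v_{i-1}$, put

$$G_i(t)=\mathbb P(\xi_i>t,\ \xi_j\le v_j\text{ for }j<i),\qquad a_i=\lceil sG_i(z_i)/\varepsilon\rceil.$$

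Let $v_i$ be the least integer $t\ge l_i$ with $G_i(t)\le a_i\varepsilon/s$. Then $v\le z$. Considering the first coordinate at which $\xi$ exceeds $v$, we get

$$F(z)-F(v)\le\sum_i\big(G_i(v_i)-G_i(z_i)\big)\le\varepsilon.$$

Also $\sum_iG_i(z_i)\le\sum_iG_i(v_i)\le1$, so $\sum_ia_i\le s+s/\varepsilon$. The nonnegative integer vector $a$ determines $v$, and it has at most $\binom{2s+\lfloor s/\varepsilon\rfloor}{s}\le\big(e(2+1/\varepsilon)\big)^s$ values. □
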